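\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\qd}{{\dot{\mathbf{q}}}}
\newcommand{\qdd}{{\ddot{\mathbf{q}}}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\fab}{\widetilde{\mathbf{h}}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Goal}{\mathcal{S}}
\newcommand{\energize}{\mathrm{energize}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Regulated Fabrics: A Short Proof That Bounded Trajectories Approach the Goal Set}
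\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Damping explains why a robot slows down, but it does not explain where the robot ends up. For a policy navigating across a fabric, Ratliff and Van Wyk addressed the second question with an energy regulation theorem: when speed is regulated by a potential compatible with the policy, the system converges to the policy's zero set. Their argument analyzes a projection along the limiting direction of motion.

This paper replaces that analysis with one auxiliary function, whose derivative is bounded below by a difference of squares and the Cauchy--Schwarz inequality. We allow any Finsler energy with positive definite metric, any continuously differentiable compatible potential, any positive damping constant, and any fabric and policy that are continuous at zero velocity. We prove that every limit point of a trajectory lies in the zero set, and that bounded trajectories approach that set with vanishing velocity. The original argument also relies on boundedness and on continuity of the fabric at rest, and examples show that convergence can fail without either.
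\end{abstract}

\section{Introduction}

A fabric describes how a robot moves when no task is acting on it. A navigation policy steers that nominal motion, and the configurations where the policy vanishes at rest are its goals. A designer who combines the two wants to know that the robot will not stall somewhere else.

The main theorem of Ratliff and Van Wyk \cite[Theorem~III.5]{fabrics} supplies this guarantee by dividing the work. The policy $\f$ steers, while a compatible potential $\psi$ and a damper set the speed. The total energy then decreases by construction. The difficulty is at low speed, where the acceleration still depends on the direction of motion and is generally discontinuous at rest. The usual form of LaSalle's invariance principle therefore does not apply.

Our observation is that the direction of motion never has to be tracked. Let $\M$ be the metric of the fabric's energy. Near a rest state that is not a goal, the acceleration has a uniformly positive inner product with $\M\f-\partial\psi$, whichever way the system is moving. Up to a small error, that inner product is the time derivative of a function of velocity that vanishes at rest. So the system cannot linger near such a state. Dissipation forces it to linger near each of its limit points, and so those points are goals.

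We prove this for general Finsler energies, assuming that the fabric and policy are continuous at zero velocity. The statement about limit points needs no boundedness assumption, and it gives convergence to the goal set whenever the trajectory is bounded. The printed theorem in \cite{fabrics} lists neither continuity nor boundedness. Its proof uses both, and Section~\ref{sec:modeling} shows that the statement is false if either is dropped.

\subsection{Related work}

Energization and the convergence of fabrics forced by a potential were developed in \cite{optfabrics,geofabrics}. The theorem of \cite{fabrics} treats policies that need not be gradients, and Bakker et al.\ \cite{tamedpuma} invoke it to combine fabrics with policies learned from demonstrations.

The argument in \cite{fabrics} is the closest earlier work, and the only proof of the theorem that we know. We keep its first step, the energy dissipation identity. From there it infers $\qdd\to\zero$ from $\qd\to\zero$, introduces the limit of $\qd/\|\qd\|$, and studies the range and null space of the limiting projection. Both limits need further justification. The first inference is not valid for general curves. The second limit need not exist: the theorem covers the oscillator $\qdd=-\q-\qd$, whose direction of motion reverses every half period. Our proof uses neither limit and no projection analysis.

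Supplementing an energy with a second function whose derivative has a sign where dissipation stops is Matrosov's method \cite{matrosov}; see also Astolfi and Praly \cite{astolfi}. Using an increasing function to drive trajectories out of a neighborhood goes back to Chetaev \cite{chetaev}. For damped mechanical and gradient systems, the familiar choice is a cross term between the velocity and the potential's gradient \cite{koditschek,haraux,begout}. Our strategy is borrowed from this tradition, although we use none of its theorems. The contribution here is the particular cross term of Lemma~\ref{lma:stall} and the identity that gives its derivative a sign. The familiar term alone does not have that property (Remark~\ref{rmk:cross}).

\subsection{A note on notation}

We follow the notation of \cite{fabrics} and work in its unconstrained setting, with $\q\in\R^d$. We write $\M$ for the energy tensor denoted $\M_\Lag$ there. Gradients are column vectors, norms are Euclidean, and functions without arguments are evaluated at the current state $(\q,\qd)$. A \emph{rest state} is a state $(\q,\zero)$.

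\subsection{Overview}

Section~\ref{sec:setup} defines the regulated system and fixes the assumptions. Section~\ref{sec:convergence} contains the proof: Lemma~\ref{lma:stall} rules out stalling away from the goals, and Theorem~\ref{thm:main} combines it with dissipation. Section~\ref{sec:modeling}, on which the proof does not depend, gives two counterexamples and a sufficient condition for trajectories to exist for all time.

\section{Regulated Fabrics}
\label{sec:setup}

This section recalls the objects of \cite{fabrics} and makes their regularity explicit. We begin with the measure of speed.

\begin{definition}[Finsler energy]\label{def:energy}
A \emph{Finsler energy} is a function $\Lag(\q,\qd)$ with $\Lag(\q,s\qd)=s^2\Lag(\q,\qd)$ for $s\ge0$ that, on $\qd\ne\zero$, is $C^2$ with $\M=\partial^2_{\qd\qd}\Lag$ positive definite.
\end{definition}

By homogeneity, $\Lag$ is $C^1$ everywhere with zero gradient at rest states, and for $\qd\neq\zero$,
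\begin{equation}
  \partial_\qd\Lag=\M\qd,\qquad Z:=\qd^T\M\qd=2\Lag .
\end{equation}
The metric $\M$ depends on $\qd$ only through $\qd/\|\qd\|$. Since the unit sphere is compact, $\M$ is continuous in $\q$ uniformly in $\qd\neq\zero$, and its eigenvalues lie between positive constants while $\q$ stays in a bounded set.

Energization adds the one multiple of $\qd$ that makes a system conserve a given energy.

\begin{definition}[Energization and fabrics]\label{def:fabric}
For $E=\Lag$, or $E=\Lag+\psi(\q)$ with $\psi\in C^1$, and for $\qd\ne\zero$, let
\begin{equation}
  \energize_E[\h]=\h-\frac{\qd^T(\M\h+\partial_\q E)}{Z}\,\qd .
\end{equation}
The \emph{fabric} with generator $\h(\q,\qd)$ is $\fab=\energize_\Lag[\h]$. We require it to extend continuously to every rest state.
\end{definition}

This agrees with the formula in \cite{fabrics}, whose Euler--Lagrange term satisfies $\qd^T\boldsymbol{\xi}_\Lag=\qd^T\partial_\q\Lag$ by homogeneity. The continuity requirement holds for every continuous generator with $\h(\q,\zero)=\zero$, including the geometric ones. By definition,
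\begin{equation}\label{eq:conserve}
  \qd^T(\M\fab+\partial_\q\Lag)=0 .
\end{equation}
As noted in \cite[Lemma~II.2]{fabrics}, it follows that $\fab(\q,\zero)=\zero$. Indeed, if $\uu=\fab(\q,\zero)$ were nonzero, setting $\qd=s\uu$ in Equation~\ref{eq:conserve}, dividing by $s$, and letting $s\downarrow0$ would give $\uu^T\M(\q,\uu)\uu=0$.

Progress toward the goals is measured by a potential.

\begin{definition}[Compatible potential]\label{def:compatible}
A \emph{navigation policy} is a field $\f(\q,\qd)$ that is continuous at every rest state. Its \emph{zero set} is $\Goal=\{\q\mid\f(\q,\zero)=\zero\}$. A $C^1$ potential $\psi(\q)$ is \emph{compatible} with $\f$ if $\partial\psi=\zero$ on $\Goal$ and $-\partial\psi^T\f(\q,\zero)>0$ off $\Goal$.
\end{definition}

\begin{definition}[Regulated system]\label{def:system}
Let $\Ham=\Lag+\psi$ and $\beta>0$. The \emph{regulated system} is
\begin{equation}\label{eq:system}
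  \qdd=\energize_\Ham[\h+\f]-\beta\qd=\fab+\bb-\beta\qd,
\end{equation}
where
\begin{equation}
  \bb=\f-\frac{\qd\,\qd^T}{Z}(\M\f+\partial\psi).
\end{equation}
At rest there is no direction of motion to correct along, and we set $\bb=\f$. A \emph{trajectory} is a $C^1$ curve $\q(t)$ with locally absolutely continuous velocity that satisfies Equation~\ref{eq:system} at almost every time.
\end{definition}

\begin{remark}
Equation~\ref{eq:system} is the system analyzed in the proof of \cite[Theorem~III.5]{fabrics}. The statement there expresses it through the vector $\gamma=-(\qd\,\qd^T/Z)\partial\psi-\beta\qd$, and Equation~\ref{eq:system} equals $\energize_\Lag[\h+\f]+\gamma$. One can also read that statement as $\energize_\Ham[\h+\f]+\gamma$, as in \cite{tamedpuma}. This is Equation~\ref{eq:system} for the potential $2\psi$, which is again compatible, so both readings are covered. Our convention at rest matches the vanishing energization of \cite[Section~V]{fabrics}.
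\end{remark}

\section{Convergence Under Energy Regulation}
\label{sec:convergence}

Throughout this section, the assumptions are those of Definitions~\ref{def:energy}--\ref{def:system}. The following lemma exhibits a quantity that grows at a definite rate whenever the system is nearly at rest in the wrong place.

\begin{lemma}[No stalling]\label{lma:stall}
Let $\q_*\notin\Goal$. Put $\f_*=\f(\q_*,\zero)$, $\g_*=\partial\psi(\q_*)$, and $c=-\frac12\g_*^T\f_*>0$. The function
\begin{equation}
  W(\qd)=\f_*^T\,\partial_\qd\Lag(\q_*,\qd)-\g_*^T\qd
\end{equation}
is Lipschitz with $W(\zero)=0$. There is a neighborhood $U$ of $(\q_*,\zero)$ such that $\dot W\ge c$ almost everywhere along any piece of trajectory whose state stays in $U$.
\end{lemma}

\begin{proof}
$W$ is continuous and vanishes at $\zero$. Elsewhere it has the bounded gradient $\partial W=\M(\q_*,\qd)\f_*-\g_*$, so it is Lipschitz.

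For $\qd\ne\zero$, a difference of squares gives
\begin{align}
  &(\M\f-\partial\psi)^T\bb \nonumber\\
  &\quad=\f^T\M\f-\partial\psi^T\f-\frac{(\qd^T\M\f)^2-(\qd^T\partial\psi)^2}{Z}\nonumber\\
  &\quad\ge-\partial\psi^T\f, \label{eq:key}
\end{align}
because $(\qd^T\M\f)^2\le Z\,\f^T\M\f$ by Cauchy--Schwarz.

As $(\q,\qd)\to(\q_*,\zero)$ with $\qd\neq\zero$, the vectors $\M\f-\partial\psi$ and $\bb$ stay bounded. By continuity, $\partial W=\M\f-\partial\psi+o(1)$, and the right side of Equation~\ref{eq:system} is $\bb+o(1)$. Hence
\[
  \dot W=\partial W^T\qdd\ge-\partial\psi^T\f+o(1)=2c+o(1).
\]
Choose $U$ so small that this bound is at least $c$ and $\f\ne\zero$ on $U$. A time in $U$ at which $\qd=\zero$ and Equation~\ref{eq:system} holds has $\qdd=\f\ne\zero$, so it is an isolated zero of $\qd$. Such times are countable and can be ignored.
\end{proof}

The convergence theorem follows by comparing this growth with the loss of energy.

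\begin{theorem}[Convergence to the zero set]\label{thm:main}
Let $\fab$ be a fabric with Finsler energy $\Lag$, and let $\f$ be a navigation policy with compatible potential $\psi$, with $\fab$ and $\f$ continuous at rest states. Let $\q(t)$, $t\ge0$, be a trajectory of the regulated system with $\beta>0$. Then every limit point of $\q(t)$ as $t\to\infty$ lies in $\Goal$. If $\q(t)$ is bounded, then
\[
  \operatorname{dist}(\q(t),\Goal)\to0\quad\text{and}\quad\qd(t)\to\zero .
\]
Boundedness is automatic when the sublevel set $\{\psi\le\Ham(\q(0),\qd(0))\}$ is bounded.
\end{theorem}

\begin{proof}
\emph{The energy decreases.} Equation~\ref{eq:conserve} and the identity $\qd^T\M\bb=-\qd^T\partial\psi$ give, almost everywhere,
\begin{equation}\label{eq:dissipation}
  \dot\Ham=\qd^T(\M\qdd+\partial_\q\Lag+\partial\psi)=-2\beta\Lag .
\end{equation}
(At rest, $\dot\Ham$ and $\Lag$ both vanish.) Thus $\Ham$ is nonincreasing, and the last claim follows from $\psi\le\Ham$.

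\emph{The system lingers at a limit point.} Let $t_n\to\infty$ with $\q(t_n)\to\q_*$, and put $I_n=[t_n,t_n+1]$. Since $\Ham(t_n)\ge\psi(\q(t_n))\to\psi(\q_*)$, the energy has a finite limit $\Ham_\infty$, and Equation~\ref{eq:dissipation} gives $\int_{I_n}\Lag\,dt\to0$. Choose $\kappa>0$ with $\Lag\ge\kappa\|\qd\|^2$ on the ball $\|\q-\q_*\|\le1$. For large $n$, and for $t\in I_n$ up to the first exit from this ball,
\[
  \|\q(t)-\q(t_n)\|^2\le\int_{t_n}^{t}\|\qd\|^2\,ds
  \le\frac1\kappa\int_{I_n}\Lag\,ds\to0 .
\]
So eventually there is no exit, and $\q\to\q_*$ uniformly on $I_n$. Then $\Lag=\Ham-\psi$ tends uniformly on $I_n$ to the constant $\Ham_\infty-\psi(\q_*)$, which is zero because $\int_{I_n}\Lag\,dt\to0$. Thus $(\q,\qd)\to(\q_*,\zero)$ uniformly on $I_n$.

\emph{The limit point is a goal.} If $\q_*\notin\Goal$, integrating Lemma~\ref{lma:stall} over $I_n$ gives, for large $n$,
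\[
  0<c\le W(\qd(t_n+1))-W(\qd(t_n))\to0,
\]
a contradiction.

Finally, if $\q$ is bounded, every sequence of times tending to infinity has a subsequence along which $\q$ converges. Along it we have shown that $\operatorname{dist}(\q,\Goal)\to0$ and $\qd\to\zero$, so both limits hold as $t\to\infty$.
\end{proof}

\begin{remark}\label{rmk:cross}
When $\M=\mathbf{I}$ and $\f=-\partial\psi$, the function $W$ is twice the classical cross term $-\qd^T\partial\psi$, with its coefficient frozen at $\q_*$. For other policies the classical term can decrease at arbitrarily low speed. Take $\M=\mathbf{I}$, $\partial\psi=(-1,0)$, $\f=(1,4)$, and $\qd$ along $(1,1)$. Then $\bb=(-1,2)$ and $-\partial\psi^T\bb=-1$. Adding the momentum along $\f_*$ cancels the mixed product $(\qd^T\M\f)(\qd^T\partial\psi)/Z$ that causes this, leaving the two squares in Equation~\ref{eq:key}.
\end{remark}

\section{Modeling Considerations}
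\label{sec:modeling}

We have stated two conditions that the proof in \cite{fabrics} uses without listing them in the theorem. The next remarks locate them in that proof and show that neither can be omitted. Both use $\Lag=\frac12\|\qd\|^2$.

\begin{remark}[Continuity of the fabric at rest]
The original proof discards a term $\mathbf{V}$, equal to $\fab-\beta\qd$, on the grounds that it vanishes as $\qd\to\zero$. This is the requirement in Definition~\ref{def:fabric}. To see that it is needed, take $d=2$, $\psi=\frac12\|\q\|^2$, $\f=-\q$, $\beta=2$, and the constant generator $\h=(0,1)$. The curve $\q(t)=(e^{-t},1)$ is bounded, is never at rest, and solves Equation~\ref{eq:system}. It converges to $(0,1)$, although $\Goal=\{\zero\}$.
\end{remark}

\begin{remark}[Boundedness]
The original proof takes limits of $\f$, $\partial\psi$, and $\M$ along the trajectory, using bounds that hold on bounded regions. A lower bound on $\psi$ is not a substitute. Take $d=1$, $\h=0$, $\psi=1/(1+q^2)$, and $\f=-\psi'$, so that $\Goal=\{0\}$ and the system is $\ddot q=-\psi'-\beta\dot q$. Start from $q=\dot q=1$. The quantity $e^{\beta t}\dot q$ increases while $q>0$, so $q\ge1$ for all time and the trajectory does not approach $\Goal$.
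\end{remark}

Because Equation~\ref{eq:system} can be discontinuous at rest, one may also ask whether trajectories exist. Lemma~\ref{lma:stall} answers this as well.

\begin{proposition}[Existence]
Suppose in addition that $\fab$ and $\f$ are continuous everywhere. Every state $(\q_0,\qd_0)$ for which $\{\psi\le\Ham(\q_0,\qd_0)\}$ is bounded is the initial state of a trajectory defined for all $t\ge0$.
\end{proposition}

\begin{proof}
The right side of Equation~\ref{eq:system} is bounded on bounded sets and continuous where $\qd\ne\zero$. We first find a local trajectory from any state. Peano's theorem provides one from a moving state, and the constant curve provides one from $(\q_*,\zero)$ when $\q_*\in\Goal$.

For $\q_*\notin\Goal$, take $W$, $c$, and a bounded $U$ from Lemma~\ref{lma:stall}, and start instead from $(\q_*,\f_*/n)$, where
\[
  W(\f_*/n)=\frac{\f_*^T\M(\q_*,\f_*)\f_*+2c}{n}>0 .
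\]
There is a $\tau>0$ such that, for all large $n$, these solutions cannot leave $U$ by time $\tau$. The lemma gives $W(\qd(t))\ge W(\f_*/n)+ct$, which keeps each of them away from rest, so they extend to $[0,\tau]$. By Arzel\`a--Ascoli, their states converge uniformly along a subsequence. The limit starts at $(\q_*,\zero)$ and satisfies $W(\qd(t))\ge ct$, so $\qd(t)\neq\zero$ for $t>0$. Dominated convergence in the integral form of Equation~\ref{eq:system} shows that the limit is a trajectory.

Now take a maximal trajectory from $(\q_0,\qd_0)$. Equation~\ref{eq:dissipation} bounds $\q$ and $\qd$, and hence $\qdd$. If its time interval were finite, the state would have a limit at the endpoint, and a local trajectory from that limit would extend it.
\end{proof}

\section{Conclusions}

For fabrics and policies that are continuous at rest, convergence of bounded trajectories under energy regulation comes down to two facts. Dissipation makes the system linger, almost motionless, near each limit point. Compatibility, through Equation~\ref{eq:key}, makes such lingering impossible outside the policy's zero set. The inequality holds for every direction of motion, so the proof needs neither a limiting direction nor a limiting acceleration.

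\end{document}
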